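# A Square-Root Depth Law for Attention-based Resilient Consensus with a Fixed Confidence Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The DACC protocol of Li and Wang protects microgrid secondary control with softmax weights computed from low-pass filtered distances. Their design asks that misbehaving errors exceed the initial errors by a factor $1+\sqrt h$, where $h$ is the depth of the communication graph. We determine how far this factor can be improved when the filter parameter $\eta\in(0,1)$ is fixed and the softmax gain is chosen without knowing the graph or its size. For arbitrarily accurate tracking, the critical factor is
$$1+2\sqrt{(1-\eta)h}+O(\ln h/\sqrt h).$$
Even to halve the initial error bound, a factor of order $\sqrt{h/\ln h}$ is needed, whatever the gain. The lower bounds use networks of bounded in-degree whose size may be exponential in the gain. For large $h$, the original requirement is conservative if $\eta>3/4$ and insufficient if $\eta<3/4$.

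## 1. Introduction

In an islanded microgrid (MG), secondary control restores the frequency and shares active power among distributed energy sources (DESs). Implemented over a communication network, it is a leader-follower tracking problem. After a cascading fault, a DES may hear more misbehaving neighbors than normal ones.

Work on such faults falls into three groups. 1) Trimming algorithms discard extreme values and need highly robust graphs [2,3]. 2) Trust-based algorithms tolerate misbehaving majorities by using side observations [4]. 3) Confidence-based algorithms compute weights from past states [5,6,7]. The recent analysis in [6] also discounts the past, but assumes undirected graphs and honest local majorities.

The discounted attention-type confidence-based consensus (DACC) protocol [1] belongs to the third group. It replaces an honest majority by a separation assumption: initial errors are at most $c_n$, and filtered misbehaving errors are at least $c_m$. The parameter design of [1] is feasible at large gains when $c_m/c_n>1+\sqrt h$. The depth enters through a product of $h$ small weights along a path, as in estimates for flocking on rooted digraphs [8,9].

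It is not clear that this dependence is real. Linear consensus with prescribed weights can attain depth-dependent rates [10], but DACC chooses its own weights. A small weight requires disagreement, and averaging tends to remove disagreement. We show that a filter with memory allows a network to regenerate the disagreement indefinitely. The contributions are as follows.

1. For fixed $\eta\in(0,1)$, large $h$ and large gain, we construct networks on which DACC fails if $c_m/c_n\le1+2\sqrt{(1-\eta)(h-O(\ln h))}$. For every gain, it fails on some network if $c_m/c_n$ is below a constant times $\sqrt{h/\ln h}$.
2. We show that $c_m/c_n>1+2\sqrt{(1-\eta)(h-1)+2}$ suffices for any prescribed accuracy, with an arbitrarily small safety margin. This determines the critical ratio up to an additive $o(1)$.
3. We deduce that Theorem 2 of [1] does not hold for $\eta<3/4$ and large $h$.

Chazelle [11] showed that averaging systems with specially designed switching rules can compute. Our construction is in that spirit, but the rule is given and only the graph and the initial states can be designed. The upper bound uses the backward Markov chain representation of consensus, which Cotil [9] applied to related models.

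Section 2 formulates the problem and Section 3 builds the networks. Section 4 proves the main results and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries and Problem Formulation

### 2.1. Notation

Fix $\eta\in(0,1)$ and put $\lambda=1-\eta$. The filter of [1] maps a sequence $z$ to
$$\langle z\rangle_k=\lambda^kz(0)+\eta\sum_{j=1}^k\lambda^{k-j}z(j).$$
Its coefficients sum to one. Fix also integers $g,f\ge1$ and $d\ge2q$, where $q=g+f$. Constants denoted by $C$, $C_i$ or $O(\cdot)$ depend only on $\eta,g,f$.

### 2.2. Graph theory

The agents of a digraph are leaders or followers. Let $\mathcal V^{(n)}$ be the set of agents at distance $n$ from the leader set $\mathcal V^{(0)}$. The depth is the largest $n$ for which $\mathcal V^{(n)}$ is nonempty. The in-neighbor set of $i$ is $\mathcal V_i^{in}$.

### 2.3. Modelling of the MG system

Let $e_i$ be the deviation of the droop set point of DES $i$ from its reference value. Normal leaders have $e_i=0$. Under DACC, a normal follower obeys
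$$e_i(k+1)=\sum_{j\in\mathcal V_i^{in}}a_{ij}(k)e_j(k),\qquad a_{ij}=\frac{e^{-\sigma r_{ij}}}{\sum_{p\in\mathcal V_i^{in}}e^{-\sigma r_{ip}}},\qquad r_{ij}(k)=\langle(e_i-e_j)^2\rangle_k, \tag{1}$$
where $\sigma>0$ is the gain.

### 2.4. Modelling of misbehaving agents

**Assumption 1.** Every follower is reachable from a leader, the depth is at most $h$, and in-degrees are at most $d$. Every follower in $\mathcal V^{(n)}$ has at least $g+f$ in-neighbors in $\mathcal V^{(n-1)}$. Every normal follower has at most $f$ misbehaving in-neighbors.

**Assumption 2.** Normal followers satisfy $|e_i(0)|\le c_n$. A misbehaving agent $j$ sends any sequence with $\langle e_j^2\rangle_k\ge c_m^2$ for all $k$.

The last inequality is the filtered bound that the Fourier assumption of [1] is designed to provide. Our attacks have constant $|e_j|\ge c_m$, so they satisfy both versions. An *instance* consists of a graph, initial states and an attack satisfying Assumptions 1 and 2.

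### 2.5. Problem formulation

**Definition 1.** Let $0<\epsilon<c_n$. A gain $\sigma$ achieves *$\epsilon$-LRUUB* (leader-follower resilient uniform ultimate boundedness) if, in every instance, every normal follower satisfies $|e_i(k)|\le c_n+\epsilon$ for all $k$ and $|e_i(k)|\le\epsilon$ for all large $k$.

The safety condition of [1] has no margin $\epsilon$, but a margin is unavoidable. If all normal followers start at $c_n$, one that hears only such followers and a misbehaving value above $c_n$ exceeds $c_n$ in one step.

*Problem.* Find the infimum $\rho^*(h,\eta)$ of the ratios $c_m/c_n$ for which every $\epsilon\in(0,c_n)$ admits a gain achieving $\epsilon$-LRUUB.

As in Algorithm 1 of [1], the gain may depend on $h,d,g,f,c_n,c_m,\epsilon,\eta$, but not otherwise on the network. In all proofs we scale to $c_n=1$, which replaces $\sigma$ by $\sigma c_n^2$.

## 3. Adversarial Network Design

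The network circulates periodic signals. In each *cell*, one sample per period is protected by a ladder of rungs. The two inputs of a rung agree on that sample but had opposite signs just before it. The filter remembers this, so in the first of two designs each rung attenuates the leak of the sample by about $e^{-4\lambda\sigma}$. A very weak attack can then compensate for the leak. All other signals, including those that operate the ladders, are regenerated from the protected samples.

### 3.1. Circuits

A *circuit* has a *source* with state $0$, *relays* obeying $x(k+1)=u(k)$, and nodes with a *main input* $u$ and a *side input* $w$. The latter obey
$$x(k+1)=u(k)+a(k)\big(w(k)-u(k)\big),\qquad a=\frac1{1+e^{\sigma c}},\qquad c(k)=\langle(x-w)^2-(x-u)^2\rangle_k. \tag{2}$$
We call $c$ the *cost*. At an *attacked node*, $w$ is a misbehaving signal and $a=1/(1+qe^{\sigma c})$.

To realize a circuit by (1), replace each node by $q$ followers with equal initial states, and each wire by all $q^2$ edges. The source becomes a clique of $q$ followers that start at $0$ and hear $q$ normal leaders. Each attacked node hears one misbehaving follower, whose own in-neighbors are the $q$ copies of the main input.

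Copies keep equal states, so (2) holds. Misbehaving followers create no shortcuts. Hence Assumption 1 holds if every node is within distance $h-1$ of the source. The first layer is a clique, as stipulated in [1], and all leaders have the same out-neighbors, so our depth agrees with the one defined there.

### 3.2. Parameter design

Let $J$ be the least multiple of $4$ with $J\ge3600/(\eta^2\lambda^7)$, and put $\kappa=1/J$. The ladder length $N<h$ is chosen later. We use two designs, with $0\le n\le N$:

| | $\gamma$ | $z_n$ | $y_n$ |
|---|---|---|---|
| Design I | $\kappa/h^2$ | $1$ | $(-1)^n\big(1-(n+1)/h^2\big)$ |
| Design II | $\kappa$ | $n+1$ | $(-1)^n/2$ |

Put $\mu=\eta^2\gamma^2/8$, and let $K\ge2$ be least with $4\lambda^K\le\mu$. Set
$$P=2K+4+z_N,\qquad y=\min_n|y_n|,\qquad H=N(4\lambda y^2-7\gamma),\qquad M=1-3\gamma+\sqrt{H-1}.$$
Here $P$ will be the period and $M$ the attack amplitude. We assume $M\ge6$, which will hold for large $h$. The error scales are
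$$E=e^{-\sigma\mu},\qquad \delta=6E^2,\qquad \ell=3\exp(-1/(4E^2)),$$
and $Q=20(P+N)/\gamma$ will bound the lengths of chains of gates. Since $P$, $Q$ and $1/\mu$ are polynomially bounded in $h$, every $\sigma\ge\sigma_0:=C_0\mu^{-1}\ln h$ satisfies
$$50E\le\mu,\quad100\sigma E\le1,\quad9P^2Q\delta\le E,\quad2P\ell\le e^{-4\sigma h}\le\delta,\quad e^\sigma\ge q+1. \tag{3}$$
We assume $\sigma\ge\sigma_0$ throughout the construction.

### 3.3. Gate design

A *word* is a sequence $X=(X_0,\dots,X_{P-1})$ of letters in $\gamma\mathbb Z\cap[-1,1]$. Its indices, taken modulo $P$, are *phases*. It has a *jump* at $t$ if $X_t\ne X_{t-1}$. Let $\mathcal W$ be the set of words with at most seven jumps. We write
$$[v;x_1,\dots,x_6]=(v,x_1,\dots,x_6,v,\dots,v)\in\mathcal W.$$

A node *carries* $X$ with offset $\tau$ if its intended state at time $k$ is $X_{k-\tau}$. From here until the end of the proof of Theorem 1, its *error* means the deviation from that intended state. Every node starts without error. A relay increases the offset by one.

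A *gate* has a main word $U$, a side word $W$, an output word $X$ and a threshold $\beta\ge0$. It consists of $L=\lceil e^{\sigma\beta}\rceil$ two-input nodes, called *stages*.

- All stages have the same side input, which carries $W$.
- The main input of the first stage carries $U$, with the same offset as the side input.
- The main input of each later stage is the preceding stage, delayed by $P-1$ relays.
- All stages and internal relays carry $X$. The last stage is the output.

At each time, all stages read the same phase of their inputs. Each phase $t$ is *common* ($U_t=W_t=X_t$), *held* ($X_t=U_t\ne W_t$), or *written* ($X_t=W_t\ne U_t$).

Let $I_t$ be the interval with endpoints $U_t,X_t$. A *nominal increment* at phase $t$ is a number
$$\Delta_t=(\xi-W_t)^2-(\xi-\zeta)^2,\qquad\xi\in I_{t-1},\ \zeta\in I_t.$$
A *nominal cost* is $\langle\Delta\rangle_k$, where each $\Delta(j)$ is any nominal increment of the phase read at time $j$.

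The gate *passes* phase $t$ if $\beta\ge3\mu$ and all nominal costs are at most $\beta-3\mu$ whenever $t$ is read at a time $k\ge P$. It is *proper* if it passes its written phases, and all nominal costs are at least $\beta+3\mu$ whenever a held phase is read.

**Lemma 1.** Suppose the inputs of a proper gate have errors of size at most $2E$ up to time $k$. Then, up to that time, all costs are within $50E$ of nominal costs. Up to time $k+1$, the output error at phase $t$ satisfies the following, where input errors refer to the same phase.

1. If $t$ is common, it is a convex combination of $0$ and earlier input errors.
2. If $t$ is held, its size exceeds that of the largest earlier main error by at most $\delta$.
3. If $t$ is passed, it is within $\ell$ of a convex combination of $0$ and earlier side errors.

We say that $W\to X$ is a *smoothing step at $s$* if the words differ only at $s$ and $|X_s-X_{s-1}|<|W_s-X_{s-1}|$. For a letter $v\le0$, define
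$$\begin{aligned}
A_n&=(v,1^K,\gamma,1,0^{z_n},y_n,\dots,y_n), & G^\pm&=(v,1^K,-\gamma,\pm1,\dots,\pm1),\\
R_n&=(v,1^K,-\gamma,1,0^{z_n},y_n,\dots,y_n), & Z&=(v,1^{K+1},v,\dots,v),
\end{aligned}$$
where exponents denote repetition. We use the following gates and their mirror images, obtained by negating all words.

- **Smoothing gate.** Here $W\to X$ is a smoothing step at $s\ne0$, and $U=X$. Put $D=(W_s-X_{s-1})^2-(X_s-X_{s-1})^2$ and $\beta=\eta D-3\mu$.
- **Nudge gate.** The words $U,X$ differ by $\gamma$ at one phase $s\in\{2,\dots,P-2\}$ and agree elsewhere. Moreover $X_{P-1}=X_0$ and $D:=(X_1-X_0)^2\ge1$. The side word is $X$ with $X_0$ replaced by $X_1$, and $\beta=\eta D-4\gamma-3\mu$.
- **Rung $n$.** Here $U=A_n$, $W=R_{n-1}$, $X=R_n$ and $\beta=6\gamma$. In Design II we put one extra relay on the side input, if needed, so that phase $K+3+z_n$ is not read at time $0$.
- **Averaging node.** Here $U=W=X$ and $\beta=0$.
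- **Taps.** These have $U=X$ and $\beta=0$, and are of three types.
  - (T1) $W\to X$ is a smoothing step at any phase.
  - (T2) $X=[v;x_1,\dots,x_6]$ with $|x_1-v|\ge1/4$. The word $W$ is obtained from a word $[v';x_1',\dots,x_6']$, letterwise within $\kappa$ of $X$, by replacing the letter at phase $0$ by $x_1'$. Fewer than $P$ relays on the side input ensure that phase $0$ is read at time $0$.
  - (T3) $X=[\frac34;1,\frac34,\dots,\frac34]$, and the side input is the source.

**Lemma 2.** All these gates are proper, and smoothing gates pass phase $0$. Under the hypothesis of Lemma 1, when a rung reads phase $0$ at a time at least $P$, each of its side weights is at most a number $\bar a$ with $L\bar a\le e^{-\sigma H/N}$.

To *overwrite* $W$ by $X$ is to replace the differing letters one at a time, from left to right. A word $[v;b,x_2,\dots,x_6]$ is *standard* if $b=\pm1$ and $bv\le0$.

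**Lemma 3.**

1. The overwritings $R_N\to G^+$, $G^+\to G^-$, $G^-\to A_n$ and $G^-\to Z$ consist of smoothing steps within $\mathcal W$, all at phases in $\{K+1,\dots,P-1\}$.
2. Every $X\in\mathcal W$ is obtained from a standard word by at most $8P$ smoothing steps within $\mathcal W$, none at phase $0$.
3. Up to rotations, every $X\in\mathcal W$ is reached from the source by a sequence of taps with words in $\mathcal W$, each output word being the next side word. The sequence has $O(P)$ taps, of which $O(1)$ are of type T2.

### 3.4. Assembly

Side inputs are wired directly unless stated otherwise. The main input of every gate and attacked node arrives through between $P$ and $2P$ relays, their number being chosen to match the offsets.

**Registers.** For each word of $\mathcal W$, up to rotation, there is one *register*. It is a tap carrying that word, and it carries all rotations with suitable offsets. Its side input is another register or the source. Using Lemma 3(3), we choose these inputs along a shortest-path tree, so that every register is within distance $O(P)$ of the source. Main inputs of registers are specified below.

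A *smoothing chain* executes a sequence of smoothing steps. Each of its gates takes the preceding node as side input and the register of the new word as main input.

**Cells.** For each letter $v\le0$ there is a cell $(v,1)$, which is the following loop.

1. Its *head* is an attacked node carrying $G^-$.
2. For each $n=1,\dots,N$, a smoothing chain from the head produces $A_n$, the main input of rung $n$.
3. The side input of rung $1$ is the register of $R_0$, delayed by $P$ relays. That of rung $n>1$ is the output of rung $n-1$.
4. A smoothing chain turns the output $R_N$ into $G^+$ and feeds an attacked node carrying $G^+$.
5. A smoothing chain turns its output into $G^-$ and feeds the head.

The cell $(-v,-1)$ is the mirror image of the cell $(v,1)$.

**Refresh chains.** For $X\in\mathcal W$, let $[v;b,x_2,\dots,x_6]$ be the standard word in Lemma 3(2), so that $v=X_0$. Suppose $b=1$; the other case is mirrored. Starting at the head of the cell $(v,1)$, do the following.

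1. Produce $Z$ by a smoothing chain.
2. Use nudge gates to move the letters at phases $K+1,K,\dots,2$, in this order, to $v$. Then move those at phases $2,\dots,6$ to $x_2,\dots,x_6$. Each nudge gate takes the preceding node as main input and a register as side input.
3. Produce $X$ by a smoothing chain.

All words in step 2 lie in $\mathcal W$, and so do the side words, which merely have one jump moved. Each refresh chain, and each passage around a cell, contains fewer than $Q$ gates and attacked nodes.

Finally, the main input of the register of $X$ is the root of a balanced binary tree of averaging nodes. Its $P$ leaves are the outputs of the refresh chains of the $P$ rotations of $X$, each regarded as carrying $X$.

**Depth.** Every stage is adjacent to its side input. Following side inputs backwards, and main inputs at attacked nodes, one reaches a register after at most one ladder and $O(P)$ further nodes. The remaining relays add $O(P)$. The network therefore has depth at most
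$$N+C_1P\ \text{ in Design I},\qquad 2N+C_1P\ \text{ in Design II}. \tag{4}$$
Since $|\mathcal W|=h^{O(1)}$ and all thresholds are at most $4$, it has at most $h^{O(1)}e^{4\sigma}$ agents.

## 4. Main Results

### 4.1. Necessary condition for LRUUB

**Theorem 1.** Fix $\eta\in(0,1)$, $g,f\ge1$ and $d\ge2(g+f)$. There is a constant $C$ such that the following holds for all sufficiently large $h$. Suppose that either

(a) $c_m/c_n\le1+2\sqrt{(1-\eta)(h-C\ln h)}$ and $\sigma c_n^2\ge Ch^4\ln h$, or

(b) $c_m/c_n\le\sqrt{h/(C\ln h)}$ and $\sigma>0$ is arbitrary.

Then there is an instance in which some normal follower has $e_i(k)>c_n/2$ for all $k$. Each misbehaving signal in it has constant absolute value.

*Proof.* We analyze the network of Section 3 and then choose $N$. By symmetry it suffices to discuss the cells $(v,1)$. Put $\Lambda=2e^{-\sigma H}$. By (3) and $26\le H\le4h$, we have $2P\ell\le e^{-\sigma H}$ and $2\Lambda\le\delta/2$.

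**Step 1: the attack.** Each misbehaving signal takes the values $\pm M$. When an attacked node reads a phase in $\{1,\dots,K\}$, the sign is opposite to the error of its current main input. During the phases $K+1,\dots,P-1,0$, it is opposite to the error of the phase-$0$ input at the end of that stretch. That input is already stored in the preceding relays, so the rule is causal. For a zero error either sign may be used.

Suppose that the node and its main input have had errors of size at most $3E$ so far. Then $c\ge(M-2)^2-5$. The *push* $x(k+1)-u(k)$ has the sign of $w(k)$, and its size is at most
$$(M+2)e^{-\sigma((M-2)^2-5)}\le\delta/2. \tag{5}$$

Suppose further that the node carries $G^\pm$, reads phase $0$ at a time $k\ge P$, and receives $\pm M$ with the matching sign. At the $K+1$ most recent times, its intended state was $\pm1$ and its side input was $\pm M$. Hence
$$c(k)\le(M-1+3E)^2+4\lambda^K(M+1)\le(M-1+3\gamma)^2=H-1.$$
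In this case the size of the push is at least
$$\frac{M-2}{q+1}\,e^{-\sigma(H-1)}\ge2\Lambda. \tag{6}$$

**Step 2: the invariant.** We prove by induction on time that:

- register errors have size at most $E$;
- head errors have size at most $\delta$ at phase $0$, at most $E$ at phases $1,\dots,K$, and at most $E+Q\delta$ at the other phases.

Both statements hold at time $0$. Assume them up to time $k$. Cutting the outputs of the registers and heads leaves an acyclic arrangement of gates and attacked nodes, which we treat in topological order.

By Lemma 1 and (5), each of them increases the largest error by at most $\delta$, and averaging nodes do not increase it. So all their inputs have errors of size at most $E+2Q\delta\le2E$. Lemma 1 and Step 1 therefore apply everywhere up to time $k+1$.

**Step 3: heads at nonzero phases.** Phases $1,\dots,K$ are common in every gate of a cell. At these phases the push opposes the error and has size at most $\delta/2\le E$. The bound $E$ is thus preserved.

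Phase $K+1$ is written in every rung, so its error after the ladder has size at most $E+N\ell$. It is common in the remaining gates. Each phase $t\ge K+2$ is held in one gate of the chain $G^+\to G^-$. That gate has a register as main input, and $t$ is common afterwards. In both cases the error at the head has size at most $E+Q\delta$.

**Step 4: heads at phase $0$.** All errors in this step are at phase $0$. Smoothing gates pass this phase, so the main inputs of the rungs have errors of size at most $m=\delta+P\ell$.

The side input of rung $1$ is exact before time $P$, and phase $0$ is common in every rung. So all errors in the ladder have size at most $m$ up to time $P$. For later updates, Lemma 2 and induction on time show that stage $j$ of rung $n$ has error of size at most
$$m+j\,\bar a\,e^{-\sigma H(n-1)/N}.$$
The output of the ladder thus has error of size at most $m+e^{-\sigma H}$. At the main input of the attacked node carrying $G^+$, the error lies in $[-\delta-\Lambda,\delta+\Lambda]$.

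The main input of an attacked node is exact before time $P$. By (5) and (6), the node carrying $G^+$ therefore raises a negative error by an amount in $[2\Lambda,\delta/2]$. It lowers a positive error, and never moves any error by more than $\delta/2$. Its output error lies in $[-\delta+\Lambda,\delta+\Lambda]$.

By Lemma 1(3), the next smoothing chain delivers an error in $[-\delta,\delta+2\Lambda]$. The head lowers a positive error by an amount in $[2\Lambda,\delta/2]$ and raises a negative one by at most $\delta/2$. Its error therefore lies in $[-\delta,\delta]$.

**Step 5: registers.** In a refresh chain, phase $0$ is passed by the smoothing gates and held by the nudge gates. In both cases it comes from the preceding node, and it ends with error of size at most $Q\delta$.

Hence, for each phase $t$ of a register, one leaf of its tree has error of size at most $Q\delta$ at $t$. The other leaves have errors of size at most $E+2Q\delta$. Averaging nodes have $|\sigma c|\le50\sigma E\le1/2$, so both weights are at least $1/3$. The tree has height $\lceil\log_2P\rceil$, so its root has error of size at most
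$$\Big(1-\frac1{3P^2}\Big)E+2Q\delta\le E-\delta.$$
The side input of the register has error of size at most $E$. By Lemma 1(1) and 1(2), so does the register. This closes the induction.

In particular, the register of the constant word $1$ stays above $1-E>1/2$ forever. The attack is admissible whenever $c_m\le M$.

**Step 6: the choice of $N$.** In Design I, $P=O(\ln h)$, so (4) permits $N=h-O(\ln h)$. Since $y\ge1-1/h$, we have $H\ge4\lambda N-9$, and hence $M\ge1+\sqrt{4\lambda N-11}$. Also $\sigma_0=O(h^4\ln h)$. This proves (a).

In Design II, $P=N+O(1)$, so (4) permits $N\ge h/C_2$. Now $H\ge\lambda N/2$ and $\sigma_0=O(\ln h)$. This proves (b) for $\sigma\ge\sigma_0$.

For $\sigma<\sigma_0$ we use a simpler circuit. Put $n=h-2$ and let $u_0$ be the source. For $1\le j\le n$, the node $u_j$ has inputs $u_{j-1}$ and $u_*$. The node $u_*$ is attacked and has main input $u_n$. The network has depth $h$.

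Start from $u_j=1-2^{-j}$ and $u_*=1$. Each $u_j$ is the midpoint of its inputs, so it gives them equal weights. Under a constant attack $1+t$, this state is an equilibrium if
$$te^{-\sigma t^2}=q\,2^{-n}e^{-\sigma4^{-n}}.$$
For large $h$, the number $t_0=\sqrt{(n\ln2-\ln q)/\sigma}$ is at least $1$, and the left side is at least the right side at $t_0$. The left side tends to $0$ as $t\to\infty$. So there is a solution $t\ge t_0\ge\sqrt{h/(C\ln h)}$, and $u_*$ remains at $1$. ∎

### 4.2. Sufficient condition for LRUUB

**Theorem 2.** Let $h\ge1$ and $\eta\in(0,1)$, and suppose that
$$c_m/c_n>1+2\sqrt{(1-\eta)(h-1)+2}.$$
For every $\epsilon\in(0,c_n)$, all sufficiently large gains achieve $\epsilon$-LRUUB.

*Proof.* Choose $R\in(1,1+\epsilon/4]$ and $0<\alpha\le\epsilon/(2h)$ such that
$$\Gamma:=4R^2\big(\lambda(h-1)+1\big)+8Rh\alpha<(c_m-R)^2-4R^2=:\Gamma'.$$
Put $\pi_0=d^{-h}e^{-\sigma\Gamma}$, $n=\lceil8R^3/(\pi_0\alpha^2\epsilon)\rceil$ and $T=nh$. Suppose that all normal agents satisfy $|e_i|\le R$ up to time $k$.

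*The attack is a small perturbation.* If $j$ misbehaves, Minkowski's inequality gives $u:=\sqrt{r_{ij}}\ge c_m-R$. Also $|e_i-e_j|\le u/\sqrt\eta$. Since $i$ has a normal in-neighbor, $a_{ij}\le e^{-\sigma(u^2-4R^2)}$.

Let $p_{ij}$ be the weights $a_{ij}$ renormalized over the normal in-neighbors. For large $\sigma$, the function $(u/\sqrt\eta+2R)e^{-\sigma u^2}$ decreases on $[c_m-R,\infty)$. Therefore, for $s\le k$,
$$\Big|e_i(s+1)-\sum_jp_{ij}(s)e_j(s)\Big|\le\nu:=f\Big(\frac{c_m-R}{\sqrt\eta}+2R\Big)e^{-\sigma\Gamma'}. \tag{7}$$
Since $\Gamma<\Gamma'$, we may take $\sigma$ so large that $T\nu\le R-1$.

*A backward walk.* Suppose $k\ge T$. Start a walk at a normal follower $Y_0=i$. It moves from $Y_t$ to $j$ with probability $p_{Y_tj}(k-t-1)$, and leaders are absorbing. Put $S_t=e_{Y_t}(k-t)$. By (7), the conditional mean of $S_{t+1}-S_t$ has size at most $\nu$. Expanding squares gives
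$$\sum_{t<T}\mathbb E(S_{t+1}-S_t)^2\le R^2+2RT\nu\le2R^2. \tag{8}$$

Call a pair $(j,s)$ *flat* if $|e_{j'}(s-1)-e_j(s)|\le\alpha$ for all normal in-neighbors $j'$ of $j$. At a flat pair, the newest terms in the quantities $r_{jj'}(s-1)$ differ by at most $8R\alpha$. The older terms have total weight at most $\lambda$. So each transition from a flat pair has probability at least $d^{-1}e^{-\sigma(4\lambda R^2+8R\alpha)}$. Every transition from a follower has probability at least $d^{-1}e^{-4\sigma R^2}$.

Suppose $|S_t|>h\alpha$ and $t\le T-h$. By Assumption 1, a path of at most $h$ steps through normal agents leads back from $Y_t$ to a normal leader. The follower pairs along it cannot all be flat. Follow the path to the first pair that is not flat, and then take a step that changes $S$ by more than $\alpha$. This uses at most $h-1$ flat steps and one other step, so it has conditional probability at least $\pi_0$.

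Let $\mathcal A$ be the event that $|S_{jh}|>h\alpha$ for all $j<n$. By (8), $n\pi_0\alpha^2\,\mathbb P(\mathcal A)\le2R^2$. Stop the walk at the first multiple of $h$ at which $|S|\le h\alpha$, or at time $T$. This yields
$$|e_i(k)|\le h\alpha+R\,\mathbb P(\mathcal A)+T\nu\le\epsilon.$$

*Induction.* If $k<T$, (7) gives $|e_i(k+1)|\le1+T\nu\le R$. If $k\ge T$, it gives $|e_i(k+1)|\le\epsilon+\nu\le R$. So the bound $R$ holds at all times, and the bound $\epsilon$ holds from time $T$ on. ∎

### 4.3. The critical ratio

**Corollary 1.** For fixed $\eta\in(0,1)$, $g,f\ge1$ and $d\ge2(g+f)$, as $h\to\infty$,
$$\rho^*(h,\eta)=1+2\sqrt{(1-\eta)h}+O(\ln h/\sqrt h).$$

*Proof.* Theorem 2 gives the upper bound. Suppose $c_m$ satisfies the bound in Theorem 1(a), and put $\sigma_1=Ch^4\ln h$. Gains $\sigma\ge\sigma_1$ fail for every $\epsilon\le1/2$.

For $\sigma<\sigma_1$, take one attacked node that starts at $0$, with the source as main input and the constant attack $c_m$. Its state remains in $[0,c_m]$, so from time $1$ on it is at least $c_me^{-\sigma_1c_m^2}/(q+1)$. Thus no gain works for sufficiently small $\epsilon$. ∎

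**Corollary 2.** For fixed $\eta<3/4$ and large $h$, the ultimate boundedness asserted in Theorem 2 of [1] fails for some parameters allowed by Algorithm 1 of [1].

*Proof.* Since $2\sqrt{1-\eta}>1$, we can choose $c_m/c_n$ above $1+\sqrt h$ and within the bound of Theorem 1(a). Take $\epsilon<c_n/2$. The function $F_m(x)=c_m^2-2c_mx-(h-1)x^2$ of [1] is then positive on $[0,c_n]$.

Consequently all large $\sigma$ lie in the set $\mathcal I_\sigma^f\cap\mathcal I_\sigma^p$ of [1]. The left endpoint of the interval $\mathcal I_\eta^f$ of [1] tends to $0$ as $\sigma\to\infty$. So Algorithm 1 allows the given $\eta$ together with any large $\sigma$, and Theorem 1(a) supplies a failing instance. ∎

**Remark 1.** With sampling interval $t_s$ and filter time constant $T_f=(\eta^{-1}-1)t_s$, the leading term of $\rho^*$ is $2\sqrt{hT_f/(T_f+t_s)}$. A slower filter smooths more channel noise but raises the worst-case separation required.

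**Remark 2.** These are worst-case statements for a design that does not see the graph. The failing networks depend on $\sigma$ and are large. They do not imply failure on a given small network, such as the 17-DES testbed of [1].

## 5. Conclusion

For a fixed filter parameter, the square-root dependence on depth in DACC cannot be removed by tuning the gain for arbitrarily accurate tracking. The critical ratio is $1+2\sqrt{(1-\eta)h}+o(1)$. For a fixed coarse accuracy, our bounds differ by a factor of order $\sqrt{\ln h}$. Closing that gap, and determining the threshold for networks of prescribed size, remain open.

## Appendix

### Proof of Lemma 1

We show by induction on time that the letters of phase $t$ inside the gate stay within $3E$ of $I_t$. While this holds, each squared difference in (2) is within $25E$ of a nominal one. So each cost is within $50E\le\mu$ of a nominal cost.

Follow a letter back along the main inputs. Its phase is unchanged, and it comes either from the main input of the gate or from an exact initial state.

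At a common or written phase, every stage takes a convex combination of points within $2E$ of $I_t$. This preserves the claim and proves (1).

At a held phase, every side weight is at most $e^{-\sigma(\beta+2\mu)}$. The total displacement is at most $3Le^{-\sigma(\beta+2\mu)}\le\delta\le E$. This preserves the claim and proves (2).

For (3), there is nothing to prove if the letter comes from an initial state. Otherwise it has visited all $L$ stages, the last $L-1\ge e^{\sigma\beta}/2$ of them at times at least $P$. Each of these has side weight at least $\frac12e^{-\sigma(\beta-2\mu)}$. The main input thus retains weight at most $\exp(-e^{2\sigma\mu}/4)$, and it is within $3$ of $X_t$. ∎

### Proof of Lemma 2

Nominal increments lie in $[-4,4]$ and vanish at common phases. For $k\ge P$,
$$\langle\Delta\rangle_k\le\mu+\eta\sum_{j<P}\lambda^j\Delta(k-j).$$
If all increments are at least $-\nu$, where $\nu\ge0$, and $\Delta(k)\ge0$, then $\langle\Delta\rangle_k\ge\eta\Delta(k)-\nu$ for every $k$. Averaging nodes are trivially proper.

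*Smoothing gates and T1.* The only nonzero increment is $\Delta_s=D\ge\gamma^2$. The cost at the held phase is at least $\eta D\ge8\mu$. In a smoothing gate, the cost at phase $0$ for $k\ge P$ is at most $\eta\lambda D+\mu\le\eta D-7\mu$.

*Nudge gates.* Here $\Delta_0=D$, $|\Delta_s|\le4\gamma$, and all other increments vanish. The cost at the held phase $0$ is at least $\eta D-4\gamma$. The cost at the written phase $s$ for $k\ge P$ is at most $\eta\lambda D+4\gamma+\mu$. This is at most $\beta-3\mu$, because $\eta^2\ge8\gamma+7\mu$.

*Rungs.* The written phase is $K+1$, with $\Delta_{K+1}\in[0,4\gamma]$. At the held phases, in order, the increments are as follows.

- In Design I, they are $y_{n-1}^2-y_n^2\ge h^{-2}$, and then numbers at least $4y^2\ge1$.
- In Design II, they are $1/4$, then $0$, and then $1$. The phase with increment $0$ is not read at time $0$.

So the costs at held phases are at least $\eta h^{-2}$ or $\eta\lambda/4$, respectively. Both are at least $7\gamma$. Phases $0,\dots,K$ are common, so the cost at phase $K+1$ for $k\ge P$ is at most $4\gamma+4\lambda^K\le5\gamma$. The rung is therefore proper.

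The $K$ phases before phase $0$ have increments at least $4y^2$. For $k\ge P$, the actual cost at phase $0$ is thus at least $4\lambda y^2(1-\lambda^K)-\mu\ge4\lambda y^2-2\mu$. Take $\bar a=e^{-\sigma(4\lambda y^2-2\mu)}$. Since $L\le e^{\sigma(6\gamma+\mu)}$, we get $L\bar a\le e^{-\sigma H/N}$.

*T2.* We have $\Delta_0\ge1/64$, $\Delta_t\ge-4\kappa$ for $1\le t\le7$, and $\Delta_t=(v-v')^2$ for $t\ge8$. Phase $0$ is read at time $0$. By induction over periods, the cost is always nonnegative, and at phases $0,\dots,7$ it is at least $\eta(\lambda^7/64-28\kappa)\ge\eta\gamma^2$. At any later held phase it is at least $\eta(v-v')^2\ge\eta\gamma^2$. Since $\eta\gamma^2\ge3\mu$, the tap is proper.

*T3.* Every increment is at least $9/16-1/16$. ∎

### Proof of Lemma 3

Copying a letter into the next position is a smoothing step whenever it changes the word, and it never increases the number of jumps.

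(1) The following replacements are the only ones that are not such copies.

| Overwriting | Preceding letter | Old letter | New letter |
|---|---|---|---|
| $G^+\to G^-$ | $-\gamma$ | $1$ | $-1$ |
| $G^-\to A_n$ | $1$ | $-\gamma$ | $\gamma$ |
| | $\gamma$ | $-1$ | $1$ |
| | $1$ | $-1$ | $0$ |
| | $0$ | $-1$ | $y_n$ |
| $G^-\to Z$, if $v\ne-1$ | $1$ | $-1$ | $v$ |

In each row, the new letter is strictly closer to the preceding letter than the old one is. In every intermediate word, jumps can occur only at $0,1,K+1,K+2,K+3$, at the first letter $y_n$, and just after the last replaced letter.

(2) We work backwards, numbering the possible jump positions $1,\dots,P$. While some $s\in\{1,\dots,P-1\}$ has $X_{s-1}=X_s\ne X_{s+1}$, replace $X_s$ by $X_{s+1}$. This reverses a smoothing step and moves one jump to the left, so it happens at most $7P$ times.

At the end, the jumps occupy an initial segment of $\{1,\dots,7\}$, and the word has the form $[X_0;x_1,\dots,x_6]$. If $x_1$ is not a letter farthest from $X_0$, replace it by one. This also reverses a smoothing step, and it gives a standard word.

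(3) By (2) and symmetry, it suffices to reach a standard word with $b=1$. The tap T3 gives $[\frac34;1,\frac34,\dots,\frac34]$. Connect it to the target by at most $2J$ moves through words $[v;1,x_2,\dots,x_6]$ with $v\le3/4$, changing each letter by at most $\kappa$ per move.

Consider a move from $X'=[v';x_1',\dots,x_6']$ to $X$. Rotate $X'$ to $(x_1',\dots,x_6',v',\dots,v')$. For $t=6,5,\dots,1$, copy the letter at $t-1$ into position $t$. These at most six T1 taps produce $(x_1',x_1',x_2',\dots,x_6',v',\dots,v')$. One T2 tap then gives $X$. ∎
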